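\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{D\left(#1\,\|\,#2\right)}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Short Proofs for Block-Sample MAC-Bayes Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frey, Zhu and Gastpar bounded the expected generalization error of a learning algorithm by divergences that each involve a single block of the training data. They also showed that this bound has no useful high-probability counterpart. We give simpler proofs of both theorems at full strength. The bound follows from one application of Jensen's inequality and the inequality $1+u\le e^u$, without the Donsker--Varadhan formula. The impossibility theorem follows from an explicit algorithm whose output has at most three bits of entropy, so that no conditional distribution has to be computed. This example also gives more than the original one: it covers every block size, and its loss function and data distribution do not change with the sample size.
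\end{abstract}

\section{Introduction}
\label{sec:intro}

A learning algorithm is a Markov kernel $P_{W|S}$ that turns a \emph{training set} $S=(Z_1,\dots,Z_n)$ into a \emph{hypothesis} $W\in\mathcal W$. The samples $Z_i\in\mathcal Z$ are independent with common law $P_Z$. Given a loss function $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$, the \emph{population loss} of $w$ and its \emph{empirical loss} on a tuple $s=(z_1,\dots,z_k)$ of any length are
\[
L(w):=\E_{P_Z}\ell(w,Z),
\qquad
\hat L(w,s):=\frac1k\sum_{i=1}^k\ell(w,z_i).
\]
The learner can compute $\hat L(W,S)$ but cares about $L(W)$. PAC-Bayes bounds compare the two with high probability, and MAC-Bayes (mean approximately correct) bounds compare them in expectation.

The \emph{block-sample} MAC-Bayes bound of \citet{frey} controls the mean of $G(S)$ by the mean of $\Delta(S)$, for
\begin{equation}
\label{eq:defs}
G(S):=d\left(\E_{P_{W|S}}\hat L(W,S),\ \E_{P_{W|S}}L(W)\right),
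\qquad
\Delta(S):=\sum_{j=1}^J\KL{P_{W|S_j}}{Q_W},
\end{equation}
where:
\begin{itemize}
\item $d$ is a jointly convex \emph{comparator function}, such as $d(r,s)=s-r$. It may take the value $+\infty$.
\item $S_1,\dots,S_J$ are the consecutive \emph{blocks} of $S$ of size $m$, with $n=mJ$.
\item $P_{W|S_j}$ is the conditional law of $W$ given $S_j$, obtained by averaging $P_{W|S}$ over the other blocks.
\item $Q_W$ is a distribution on $\mathcal W$ called the \emph{prior}, and $D$ is the Kullback--Leibler (KL) divergence.
\end{itemize}
Logarithms are natural, all functions are measurable, and the arguments of $d$ are understood to be finite and in its domain almost surely.

This paper makes two contributions.
\begin{itemize}
\item In Section~\ref{sec:main}, we prove the main theorem of \citet{frey}, their Theorem~1, by a chain of three inequalities. The original proof applies Jensen's inequality three times and invokes the Donsker--Varadhan formula. Ours applies Jensen's inequality once and otherwise needs only $1+u\le e^u$.
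\item In Section~\ref{sec:impossible}, we prove a stronger form of their impossibility result, their Theorem~2. The original proof builds a mixture prior, determines the laws $P_{W|S_j}$, estimates their divergences in three cases, and then tunes three parameters of the construction. We replace all of these steps by one entropy estimate.
\end{itemize}

\section{Related works}
\label{sec:related}

PAC-Bayes bounds with a general convex comparator go back to \citet{germain}. In the information-theoretic literature, \citet{bu} introduced bounds that involve one sample at a time, and \citet{negrea} and \citet{haru21} worked with random subsets of the samples. The closest predecessors of Theorem~\ref{thm:main} are Lemma~1 of \citet{hd}, which is proved with Jensen's inequality and the Donsker--Varadhan formula, and the full-sample and samplewise comparator bounds of \citet{hg}.

Both devices in our proof of Theorem~\ref{thm:main} are known. Treating the block index as random comes from the random-subset works above. Changing measure by a pointwise Young inequality underlies the variational formula used by \citet{nwj}, and it has been applied to generalization bounds by \citet{ohnishi} and \citet{chu}. What we add is the observation that, together, they remove the intermediate steps from the block-sample argument.

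On the negative side, \citet{haru22} ruled out PAC-Bayes bounds based on individual samples, using random partitions and parities. Closer to our example is the one of \citet[Section~4.2]{bassily}, a learner with $\mathcal O(1)$ output entropy that overfits with probability at least $1/n$. Combined with the superadditivity of mutual information over independent samples, which \citet{bu} also use, it already yields a version of Theorem~\ref{thm:impossible} on a domain that grows with $n$. It requires a family of $\Theta(2^n/n)$ sets, found by the probabilistic method and an inclusion--exclusion estimate. We take the entropy accounting from \citet{bassily}, and from \citet{frey} the idea of memorizing the data when a rare trigger event occurs. With both in place, neither the set family nor the divergence calculations are needed. Our trigger is a modular sum, as in additive secret sharing.

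\section{Block-sample MAC-Bayes bounds}
\label{sec:main}

We state the bound in the notation of \eqref{eq:defs}, with its original hypotheses and constants.

\begin{theorem}[{\citealp[Theorem~1]{frey}}]
\label{thm:main}
Let $n=mJ$ and $S'\sim P_Z^m$. Suppose that a prior $Q_W$ and a function $\Phi_m:(0,b)\to(0,\infty)$ satisfy
\begin{equation}
\label{eq:mgf}
\E_{P_{S'}Q_W}\exp\Big(t\,d\big(\hat L(W,S'),L(W)\big)\Big)\le\Phi_m(t)
\qquad\text{for } t\in(0,b).
\end{equation}
Then every algorithm $P_{W|S}$ and every $\lambda\in(0,bJ)$ satisfy
\begin{equation}
\label{eq:main}
\E_{P_S}G(S)\le
\frac{J\log\Phi_m(\lambda/J)+\sum_{j=1}^J\E_{P_{S_j}}\KL{P_{W|S_j}}{Q_W}}{\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\E\Delta(S)<\infty$. Put $t:=\lambda/J$ and $g(s,w):=t\,d(\hat L(w,s),L(w))-\log\Phi_m(t)$. Since $S_j\sim P_Z^m$, condition \eqref{eq:mgf} says that $\E_{P_{S_j}}\E_{Q_W}e^{g(S_j,W)}\le1$. Hence
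\begin{align*}
\lambda\,\E G(S)-J\log\Phi_m(t)
&\overset{(a)}{\le}\sum_{j=1}^J\E_{P_{S_j,W}}\,g(S_j,W)\\
&\overset{(b)}{\le}\sum_{j=1}^J\E_{P_{S_j}}\Big(\KL{P_{W|S_j}}{Q_W}-1+\E_{Q_W}e^{g(S_j,W)}\Big)
\overset{\eqref{eq:mgf}}{\le}\E\Delta(S),
\end{align*}
which is \eqref{eq:main}. Step (a) is Jensen's inequality for fixed $S$: the argument of $d$ in \eqref{eq:defs} is the mean of $(\hat L(W,S_j),L(W))$ over $W\sim P_{W|S}$ and an independent uniform index $j$. For step (b), take $x=\frac{\mathrm dP_{W|S_j}}{\mathrm dQ_W}(w)$ and $y=g(S_j,w)$ in
\begin{equation}
\label{eq:young}
xy\le x\log x-x+e^y
\end{equation}
and integrate against $Q_W$. Inequality \eqref{eq:young} is trivial for $x=0$. For $x>0$ it is $1+u\le e^u$ at $u=y-\log x$, multiplied by $x$.
\end{proof}

\begin{remark}[Integrability and data dependent priors]
No integrability assumption on $g$ is needed. Step (b) applied to $g^+=\max(g,0)$, with $e^{g^+}\le1+e^g$, gives $\E g^+(S_j,W)<\infty$. So both sides of (a) exist in $[-\infty,\infty)$. Since (b) is carried out for fixed $S_j$, the proof also applies word for word with a prior $Q_{W|S'}$ in \eqref{eq:mgf} and $Q_{W|S_j}$ in \eqref{eq:main}, as in Remark~2 of \citet{frey}.
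\end{remark}

\begin{remark}[Where the saving comes from]
The original proof uses convexity first over $W$ and then over the blocks, whereas (a) treats these as one average. It then applies the Donsker--Varadhan inequality. This produces a logarithm of $\E_{Q_W}e^g$, and a third use of Jensen's inequality is needed to average over $S_j$. The right side of \eqref{eq:young} is affine in $e^y$, so it can be averaged directly. Normalizing $g$ beforehand ensures that the final bound is the same.
\end{remark}

\begin{remark}[Both remaining ingredients are special cases of the theorem]
\label{rem:minimal}
Let $n=m=1$, let $\mathcal Z$ be a single point, let $\ell=\ell(w)$ be bounded, and take equality in \eqref{eq:mgf}. For $d(r,s)=r$ and $\lambda=1$, the theorem is the change of measure inequality $\E_P\ell\le\log\E_Qe^\ell+\KL{P}{Q}$. For $P=Q$ and $d(r,s)=h(r)$ with $h:\mathbb R\to\mathbb R$ convex, letting $\lambda\to0$ gives Jensen's inequality $h(\E\ell)\le\E h(\ell)$. Every proof of Theorem~\ref{thm:main} therefore establishes both facts. Ours spends one step on each.
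\end{remark}

\section{On the impossibility of block-sample PAC-Bayes bounds}
\label{sec:impossible}

We now take $d(r,s)=s-r$, so that $G(S)=\E_{P_{W|S}}(L(W)-\hat L(W,S))$ is the generalization gap. When \eqref{eq:main} decays quickly, one might hope that $G(S)\le A_n+B_nf(1/\delta)$ with probability at least $1-\delta$, for small $A_n$ and $B_n$ and a slowly growing $f$ such as the logarithm. The next theorem excludes this.

\begin{theorem}[{Stronger form of \citealp[Theorem~2]{frey}}]
\label{thm:impossible}
There are a $\{0,1\}$-valued loss $\ell$ and a distribution $P_Z$, neither depending on $n$, and a deterministic algorithm $P_{W|S}$ such that the following hold for every choice of block sizes $m=m(n)$ dividing $n$.
\begin{enumerate}
\item\label{it:mgf} Every prior satisfies \eqref{eq:mgf} with $d(r,s)=s-r$, $b=\infty$ and $\Phi_m(t)=\exp(t^2/(8m))$.
\item\label{it:rate} If $Q_W$ is the marginal law $P_W$ of the output and $\lambda=\sqrt n$, then the right side of \eqref{eq:main} is at most $(\frac18+3\log2)/\sqrt n$.
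\item\label{it:tail} Let $f:[0,\infty)\to\mathbb R$, and suppose that $A_n\to0$ and $B_nf(n\log n)\to0$. Then for all large $n$, some $\delta\in(0,1)$ satisfies
\[
P_S\big(G(S)>A_n+B_nf(1/\delta)\big)>\delta.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The algorithm cuts the unit interval into $2n$ cells. With probability $1/n$ it reports which cells contain no sample, and otherwise it reports nothing. The report produces a gap of at least $1/2$. It is $2n$ bits long, but so rare that it costs only two bits on average.

The original statement assumes $m/n\to0$ and a nondecreasing $f$, and its proof uses a sample space that grows with $n$. None of this is needed here. As in the original proof, the prior and $\lambda$ depend on $n$.

\begin{remark}[Two blocks already suffice]
\label{rem:inst}
For $m/n\to0$, \citet{frey} also exclude bounds that contain the random quantity $\Delta(S)$ in place of its mean, namely
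\begin{equation}
\label{eq:inst}
P_S\left(G(S)>\frac{\Delta(S)+c_n+\log(1/\delta)}{n}\right)\le\delta
\quad\text{for all }\delta\in(0,1),\qquad\text{where } c_n=o(n).
\end{equation}
In Appendix~\ref{app:inst} we show that our example violates \eqref{eq:inst} for large $n$ whenever $J\ge2$, both for the difference comparator and for the binary KL comparator $\mathrm{kl}(r\|s)=r\log\frac rs+(1-r)\log\frac{1-r}{1-s}$. For the latter, this range of $J$ is the largest possible. If $J=1$ and $n\ge8$, then \eqref{eq:inst} with $c_n=\log(2\sqrt n)$ is the bound of \citet{maurer}, which holds for all losses in $[0,1]$.
\end{remark}

\section{Conclusions and limitations}

The block-sample MAC-Bayes bound needs one averaging step and one scalar inequality, and its failure to hold with high probability is witnessed by a learner with three bits of output entropy. Two limitations should be noted. \textbf{(a)} The original proof of Theorem~\ref{thm:main} was already short. Ours has fewer steps and prerequisites, but it still rests on convexity and a change of measure, as Remark~\ref{rem:minimal} leads one to expect. The larger saving is in Theorem~\ref{thm:impossible}. \textbf{(b)} Like the earlier examples, ours overfits on purpose. It does not exclude high-probability block-sample bounds for restricted classes of algorithms.

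\appendix

\section{Proof of Theorem~\ref{thm:impossible}}
\label{app:proof}

\paragraph{The learning scenario.}
Let $P_Z$ be uniform on $[0,1)$, let $\mathcal W$ be the countable set of finite unions of subintervals of $[0,1)$ with rational endpoints, and let $\ell(w,z):=\mathbf 1\{z\in w\}$. Then $L(w)$ is the length of $w$. Cut $[0,1)$ into $2n$ half-open cells of equal length, and set
\[
T:=\mathbf 1\Big\{(Z_1+\dots+Z_n)\bmod 1<\tfrac1n\Big\},
\qquad
W:=\begin{cases}
\text{the union of the cells containing no }Z_i,&T=1,\\
\emptyset,&T=0.
\end{cases}
\]
Given any $n-1$ of the samples, the sum modulo $1$ is uniform. In particular, $P_S(T=1)=1/n$.

\paragraph{Item~\ref{it:mgf}: The moment condition.}
Hoeffding's lemma \citep{hoeffding} states that $\E e^{u(\E X-X)}\le e^{u^2/8}$ for every $[0,1]$-valued random variable $X$ and every real $u$. Fix $w$, apply the lemma with $u=t/m$ to the $m$ independent losses on $S'$, and multiply. Averaging over $w$ gives \eqref{eq:mgf} with $\Phi_m(t)=\exp(t^2/(8m))$.

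\paragraph{Item~\ref{it:rate}: The bound in expectation.}
Write $H$ for entropy and $I$ for mutual information. With $Q_W=P_W$,
\begin{equation}
\label{eq:entropy}
\E\Delta(S)=\sum_{j=1}^JI(W;S_j)
\overset{(a)}{\le}H(W)\le H(T)+H(W\mid T)
\overset{(b)}{\le}\log2+\frac1n\log2^{2n}=3\log2.
\end{equation}
For (a), independence of the blocks gives $I(W;S_j)\le I(W,S_{<j};S_j)=I(W;S_j\mid S_{<j})$, where $S_{<j}:=(S_1,\dots,S_{j-1})$. By the chain rule, these terms sum to $I(W;S)\le H(W)$. For (b), $W$ is constant when $T=0$ and has at most $2^{2n}$ values when $T=1$. The right side of \eqref{eq:main} is thus at most $\lambda/(8n)+(3\log2)/\lambda$, and we take $\lambda=\sqrt n$.

\paragraph{Item~\ref{it:tail}: The tail.}
If $T=1$, then $W$ contains no sample and at least $n$ of the $2n$ cells. So $\hat L(W,S)=0$ and $L(W)\ge1/2$, and therefore $P_S(G(S)\ge1/2)\ge1/n$. Take $\delta:=1/(n\log n)$. For large $n$ we have $\delta<1/n$ and $A_n+B_nf(1/\delta)<1/2$, which proves the claim. \qed

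\section{Details for Remark~\ref{rem:inst}}
\label{app:inst}

Keep $Q_W=P_W$ and let $J\ge2$. Each block omits at least one sample, so $T$ is independent of each $S_j$. Every summand of $\Delta(S)$ depends on just one block, and hence \eqref{eq:entropy} gives
\[
\E(\Delta(S)\mid T=1)=\E\Delta(S)\le3\log2.
\]
By Markov's inequality, the event $\{T=1,\ \Delta(S)\le6\log2\}$ has probability at least $1/(2n)$. On this event $G(S)\ge1/2$ for either comparator, because $\mathrm{kl}(0\|s)=-\log(1-s)\ge s$. For $\delta=1/(3n)$, the threshold in \eqref{eq:inst} is at most $(6\log2+c_n+\log(3n))/n$ on the same event, and this tends to $0$. For large $n$, the probability in \eqref{eq:inst} is therefore at least $1/(2n)>\delta$. \qed

\end{document}
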